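\documentclass[]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\u{\mathbf{u}}
\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\m{\mathbf{m}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\begin{document}
\title{Dual Coordinate Ascent with the Best Possible Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Zhang showed that importance sampling improves the constants in the convergence bounds of Stochastic Dual Coordinate Ascent (SDCA). The dependence on the accuracy $\epsilon$ remains $1/\epsilon$ for Lipschitz losses and $\log(1/\epsilon)$ for smooth losses. We determine how far these bounds can be improved when the update is kept and the indices may be chosen in any way at all. For hinge, squared hinge, absolute and similar losses, we find the exact asymptotic cost of the best order on $n$ i.i.d.\ examples, when the regularization parameter satisfies $\lambda n\to0$. The cost stays bounded as $\epsilon\to0$. It tends to $G^2/(2\lambda F_*)$, where $F_*$ is the optimal risk and $G$ is the mean gradient norm at the optimum. The lower bound needs no symmetry. A matching order exists whenever the data distribution is invariant under the rotations of one plane, which any problem satisfies after two arbitrarily small noise features are appended. An explicit example shows that the best order can beat importance sampling by the full factor $1/\epsilon$, and that without the noise features it may gain only a constant.
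\end{abstract}

\section{Introduction}

SDCA~\cite{sdca} minimizes a regularized empirical loss by maximizing the dual objective over one randomly chosen coordinate at a time. Zhao and Zhang~\cite{zz} proposed to draw that coordinate from a non-uniform distribution. For $L_i$-Lipschitz losses, the leading term of their iteration bound is $20(\frac1n\sum_iL_i)^2/(\lambda\epsilon)$. For $(1/\gamma_i)$-smooth losses, the bound is $n+\frac1{\lambda n}\sum_i1/\gamma_i$ times a logarithm. Their distributions optimize an estimate of the progress made in one step. This leaves open what a better sampling rule could achieve.

We answer this question by studying the shortest sequence of indices that reaches accuracy $\epsilon$. Every sampling rule produces some sequence, so none can do better, even if it is adaptive or knows the solution. We work in the ill-conditioned regime $\lambda n\to0$, where the terms that importance sampling improves dominate the bounds. Our main result (Theorem~\ref{thm:main}) gives the asymptotic length of the shortest sequence for every $\epsilon$. As $\epsilon\to0$, and provided that the loss is almost surely differentiable at the population optimum $\w^\natural$, this length becomes
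\begin{equation}\label{eq:headline}
\frac{\big(\E\|\nabla\phi(\w^\natural)\|\big)^2}{2\lambda\,\E\phi(\w^\natural)},
\end{equation}
where $\phi$ is the loss of a random example. Thus the choice of indices can remove the dependence on $\epsilon$ altogether, even for non-smooth losses, but it cannot improve the dependence on $\lambda$. The numerator already occurs in~\cite{zz} in another role. It is the second moment of the stochastic gradient under the ideal importance sampling distribution for stochastic gradient descent.

The lower bound is elementary. Most of the work goes into an order that attains it. Such an order must make nearly all steps equally long, including the steps on examples with tiny residuals. We arrange this by keeping a large rotating component of the iterate in a plane that is useless for prediction. Examples with large residuals add energy to this component, and examples with small residuals draw on it. The order is built offline and our sample size requirement is not explicit, so the result locates a limit and is not a practical method.

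Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} proves the two matching bounds, and Section~\ref{sec:app} evaluates them for common losses. Section~\ref{sec:example} gives the separating example. We close in Section~\ref{sec:conclusion}.

\section{Related Work}\label{sec:related}

Several adaptive rules have followed the fixed distributions of~\cite{zz}. They sample according to dual residues~\cite{adasdca} or coordinate-wise duality gaps~\cite{pcj}, or they select the coordinate greedily~\cite{nutini}. Their guarantees are upper bounds derived from one-step progress. Likewise, the optimality of importance sampling shown in~\cite{faceoff} means that it minimizes a given upper bound.

Lower bounds for SDCA with random indices have been proved on particular instances~\cite{ass,hannah}. Stich, Raj and Jaggi~\cite{srj} give a function on which greedy selection gains only a constant factor. Gladin and Ibodova~\cite{gi} compute the slow drift of cyclic updates on a two-variable SVM dual, which is the effect behind part (a) of our Theorem~\ref{thm:sep}. The oracle lower bounds of Woodworth and Srebro~\cite{ws} cover all algorithms, but they use worst-case components whose dimension grows with the accuracy. None of these results identifies the cost of the best order on a given learning problem.

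For linear systems, the effect of reordering has been studied in~\cite{rr,oz}, among others. It is well known that projections onto slowly turning subspaces carry a vector along with almost no loss of length. This makes the angular order a poor one for consistent systems~\cite{rr}, and it underlies the examples of divergent products of projections~\cite{km}. We use the same phenomenon to gain speed. Lemma~\ref{lem:speed} is the usual length estimate for minimizing movements~\cite{ags}, and the proof of Lemma~\ref{lem:track} follows the classical method of averaging.

\section{Preliminaries}\label{sec:prelim}

All norms are Euclidean. Given examples $(\x_i,y_i)\in\R^d\times\R$ with $\x_i\ne0$, we minimize
\[
P(\w)=\frac1n\sum_{i=1}^n\phi_i(\w)+\frac\lambda2\|\w\|^2,\qquad \phi_i(\w)=\ell(y_i-\x_i^\top\w).
\]
For classification, we multiply each feature vector by its label and set $y_i=1$.

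\begin{definition}
A loss $\ell:\R\to\R$ is regular if $\ell(r)=\sup_{\alpha\in I}[\alpha r-q(\alpha)]$, where $I\ni0$ is a closed interval with non-empty interior and $q$ is a convex $C^2$ function on $\R$ with $q(0)=0$.
\end{definition}
With $q=0$, the intervals $[0,1]$ and $[-1,1]$ give the hinge and absolute losses. With $q=\alpha^2/4$, the intervals $[0,\infty)$ and $\R$ give the squared hinge and squared losses. The Huber and quantile losses are also regular, while the logistic loss is not. We assume throughout that $\ell$ is regular.

Write $g(\alpha,y)=y\alpha-q(\alpha)$ and $c=\lambda n$. The dual objective on $I^n$ is
\[
D(\alpha)=\frac1n\sum_{i=1}^n g(\alpha_i,y_i)-\frac\lambda2\|\w(\alpha)\|^2,\qquad \w(\alpha)=\frac1c\sum_{i=1}^n\alpha_i\x_i,
\]
and its maximum is $D^*=\min P$. SDCA starts at $\alpha=0$, where $D=0$. A \emph{step} on example $i$ is the exact coordinate maximization (Option I in~\cite{zz}):
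\begin{equation}\label{eq:step}
\alpha_i\leftarrow\alpha_i+ch,\quad \w\leftarrow\w+h\x_i,\quad
h=\arg\max_{h:\ \alpha_i+ch\in I}\Big[\frac1cg(\alpha_i+ch,y_i)-h\x_i^\top\w-\frac{h^2}2\|\x_i\|^2\Big].
\end{equation}

\begin{definition}
An order is a finite sequence of indices, with repetitions allowed. We write $T_D(\epsilon)$ for the length of the shortest order after which $D^*-D(\alpha)\le\epsilon$. We define $T_{\rm gap}(\epsilon)$ in the same way with the duality gap $P(\w)-D(\alpha)$.
\end{definition}

In the asymptotic statements, the examples are the first $n$ terms of an i.i.d.\ sequence distributed as $(\x,y)$. We then assume that the risk $F(\w)=\E\,\ell(y-\x^\top\w)$ is finite, tends to infinity as $\|\w\|\to\infty$, and has minimum $F_*>0$.

\begin{definition}
For $t\ge0$ and $0<\epsilon<F_*$, let
\[
V(t)=\sup\big\{\E\,g(a,y):\ \E[|a|\,\|\x\|]\le t,\ \E[a\x]=0\big\},\qquad G_\epsilon=\inf\{t:V(t)\ge F_*-\epsilon\},
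\]
where $a$ ranges over measurable $I$-valued functions of $(\x,y)$. Let $G=\lim_{\epsilon\downarrow0}G_\epsilon$.
\end{definition}
So $G_\epsilon$ is the smallest mean size of an $\epsilon$-optimal population dual solution. For $\beta\ge0$, put
\[
\ell_\beta(\w;\x,y)=\sup_{\alpha\in I}\big[g(\alpha,y)-\alpha\x^\top\w-\beta|\alpha|\,\|\x\|\big],
\]
which lies between $0$ and $\ell(y-\x^\top\w)$. The following duality facts are proved in the Appendix.

\begin{prop}\label{prop:dual}
(i) $V$ is concave and non-decreasing, with supremum $F_*$.

(ii) If $G_\epsilon>0$, then there are $\beta>0$ and $\w$ with $\E\,\ell_\beta(\w;\x,y)\le F_*-\epsilon-\beta G_\epsilon$.

(iii) If $\w^\natural$ minimizes $F$ and $\ell$ is almost surely differentiable at $r=y-\x^\top\w^\natural$, then $G=\E[|\ell'(r)|\,\|\x\|]<\infty$.
\end{prop}

\begin{definition}
The distribution has a free plane if, in some orthonormal coordinates $\x=(\u,\z)\in\R^{d-2}\times\R^2$, we have $\z\ne0$ almost surely and the law of $(\u,\z,y)$ is invariant under rotations of $\z$.
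\end{definition}
For example, a standard Gaussian design with $d\ge3$ has a free plane whenever the label depends on the features only through one linear form. More generally, take any distribution of $(\u,y)$ and append an independent $\z$, uniform on a circle of any radius $\sigma>0$. By convexity and symmetry, this leaves the optimal risk unchanged, and the old optimal predictors remain optimal.

\section{Dual Coordinate Ascent with the Best Order}\label{sec:main}

\subsection{A Lower Bound for Every Order}

A long step raises the dual objective substantially, and the total increase is limited. This bounds the distance that the dual variables can travel.

\begin{lemma}\label{lem:speed}
After any $T$ steps, with primal iterates $\w^0,\dots,\w^T$ and final dual vector $\alpha$,
\[
\frac\lambda2\sum_{t=1}^T\|\w^t-\w^{t-1}\|^2\le D(\alpha)\qquad\text{and}\qquad
\Big(\frac1n\sum_{i=1}^n|\alpha_i|\,\|\x_i\|\Big)^2\le2\lambda T\,D(\alpha).
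\]
\end{lemma}
\begin{proof}
As a function of $h$ in~\eqref{eq:step}, the dual objective is $\lambda\|\x_i\|^2$-strongly concave. Its maximum therefore exceeds its value at $h=0$ by at least $\frac\lambda2h^2\|\x_i\|^2$. Summing gives the first claim. The second follows from $\frac1n\sum_i|\alpha_i|\|\x_i\|\le\lambda\sum_t\|\w^t-\w^{t-1}\|$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{thm}\label{thm:lower}
Let $n\to\infty$ and $\lambda=\lambda_n\to0$. For every $\epsilon\in(0,F_*)$, almost surely $D^*\to F_*$ and
\[
\liminf_{n\to\infty}\ \lambda\,T_D(\epsilon)\ge\frac{G_\epsilon^2}{2(F_*-\epsilon)}.
\]
\end{thm}
\begin{proof}
Almost surely, the convex functions $P$ converge to $F$ on a countable dense set, and hence uniformly on compact sets. Since $F$ tends to infinity, convexity eventually confines their minimizers to a fixed ball. Thus $D^*=\min P\to F_*$.

We may assume $G_\epsilon>0$. Take $\beta$ and $\w$ from Proposition~\ref{prop:dual}(ii). Since $-\frac12\|\w(\alpha)\|^2\le\frac12\|\w\|^2-\w^\top\w(\alpha)$, every $\alpha\in I^n$ satisfies
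\[
D(\alpha)\le\frac\beta n\sum_i|\alpha_i|\,\|\x_i\|+b_n,\qquad b_n=\frac1n\sum_i\ell_\beta(\w;\x_i,y_i)+\frac\lambda2\|\w\|^2\ge0.
\]
Almost surely $\lim b_n\le F_*-\epsilon-\beta G_\epsilon$, so $D^*-\epsilon>b_n$ for large $n$. If $T$ steps reach a dual value $D\ge D^*-\epsilon$, then Lemma~\ref{lem:speed} gives
\[
\lambda T\ge\frac{(D-b_n)^2}{2\beta^2D}\ge\frac{(D^*-\epsilon-b_n)^2}{2\beta^2(D^*-\epsilon)},
\]
because the middle expression increases with $D$ for $D\ge b_n$. Now let $n\to\infty$.
\end{proof}

{\bf Remark:} By Jensen's inequality, the same proof applies to the expected sub-optimality of any randomized rule. In particular, no sampling rule gives SDCA the $\sqrt{n/\lambda}$ behavior of accelerated methods~\cite{acc}.

\subsection{An Order That Attains the Bound}

The \emph{type} of an example $((\u,\z),y)$ is $\tau=(\u,\sigma,y)$ with $\sigma=\|\z\|>0$, and its \emph{angle} is the polar angle of $\z$. All feature vectors of type $\tau$ have norm $\rho=(\|\u\|^2+\sigma^2)^{1/2}$. Let $U_\omega$ denote the rotation of the last two coordinates by $\omega$. We first show how to move dual variables along a straight line at almost the speed allowed by Lemma~\ref{lem:speed}.

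\begin{definition}
A segment consists of types $\tau_j=(\u_j,\sigma_j,y_j)$, starting values $a_j\in I$ and increments $v_j\ne0$, for $j=1,\dots,J$, such that
\begin{itemize}
\item each $a_j+v_j$ lies in the interior of $I$;
\item the $\u_j$ span $\R^{d-2}$, and $\sum_jv_j\u_j=0$;
\item the concave function $\Phi(s)=\sum_jg(a_j+sv_j,y_j)$ has $\Phi'(1)>0$.
\end{itemize}
Types may be repeated. The length of the segment is $S=\sum_j|v_j|\rho_j$.
\end{definition}

Fix a segment and $\delta>0$. Let $k_j=\lceil N|v_j|\rho_j\rceil$, $K=\sum_jk_j$ and $Z=\sum_jv_j^2\rho_j^2/k_j$. Since $K\le NS+J$ and $Z\le S/N$, we can fix $N$ so large that
\begin{equation}\label{eq:KZ}
KZ\le(1+\delta)S^2.
\end{equation}
Fix a word $j(1),\dots,j(K)$ in which each $j$ appears $k_j$ times. For $s\in[0,1]$, define
\[
b_j(s)=y_j-q'(a_j+sv_j),\qquad \nu(s)=\frac{2\Phi'(s)}Z\ge\nu(1)>0,\qquad h_j(s)=\frac{\nu(s)v_j}{k_j}.
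\]
Because $\Phi'=\sum_jv_jb_j$, these quantities obey two balance equations:
\begin{equation}\label{eq:balance}
\sum_jk_jh_j\u_j=0,\qquad \sum_jk_j(2h_jb_j-h_j^2\rho_j^2)=2\nu\Phi'-\nu^2Z=0.
\end{equation}
For small $c$, a step on an example of type $\tau_j$ with dual value $a_j+sv_j$ is nearly the projection of $\w$ onto the hyperplane $\x^\top\w=b_j(s)$. The next lemma chooses angles so that these projections have the prescribed coefficients $h_j$ and return $\w$ to a rotated copy of itself.

\begin{lemma}\label{lem:orbit}
There is $R>0$ with the following property. Let $\bar\w_0=(0,(R,0))$. For each $s\in[0,1]$ there are feature vectors $\bar\x_t$ of type $\tau_{j(t)}$, for $t=1,\dots,K$, and an angle $\omega\in(0,\pi)$, such that the points $\bar\w_t=\bar\w_{t-1}+h_{j(t)}\bar\x_t$ satisfy
\[
\bar\x_t^\top\bar\w_t=b_{j(t)}\qquad\text{and}\qquad\bar\w_K=U_\omega\bar\w_0.
\]
The vectors $\bar\x_t$ and the angle $\omega$ depend continuously on $s$.
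\end{lemma}
\begin{proof}
Whatever angles we choose, $\|\bar\w_t-\bar\w_0\|$ is bounded independently of $R$ and $s$. Write $\bar\w_{t-1}=(\mathbf p,\mathbf f)$ and $j=j(t)$. The first requirement says that the angle $\varphi_t$ of $\bar\x_t$ solves
\[
\sigma_j\|\mathbf f\|\cos(\varphi_t-\arg\mathbf f)=b_j-h_j\rho_j^2-\u_j^\top\mathbf p.
\]
The right side is bounded and $\|\mathbf f\|=R+O(1)$. So for large $R$ there is exactly one solution with $h_j\sin(\varphi_t-\arg\mathbf f)>0$, and it is continuous in $s$. This choice turns $\mathbf f$ counterclockwise by a positive angle of size $O(1/R)$. The total turn $\omega$ therefore lies in $(0,\pi)$ for large $R$.

Step $t$ changes the squared norm by $2h_jb_j-h_j^2\rho_j^2$. By~\eqref{eq:balance}, the point $\bar\w_K$ has norm $R$ and its first $d-2$ coordinates vanish. Hence $\bar\w_K=U_\omega\bar\w_0$.
\end{proof}

\subsubsection{Algorithm}

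Divide the circle into the $M$ sectors $[2\pi m/M,2\pi(m+1)/M)$. An \emph{$M$-wheel} of type $\tau$ is a set of $M$ examples, one with its angle in each sector, whose types are within distance $1/M$ of $\tau$. Different wheels are always taken to be disjoint. Algorithm~\ref{alg} repeats the orbit of Lemma~\ref{lem:orbit} around the wheels. We call one pass of its outer loop a \emph{revolution}.

\begin{algorithm}[ht]
\caption{The rotating order for one segment}\label{alg}
\begin{algorithmic}
\STATE {\bf Input}: a segment, $\delta>0$, a prime $M$, and an $M$-wheel of type $\tau_j$ for each $j$.
\STATE {\bf Initialize}: $s=0$.
\WHILE{$s+c\,\nu(s)\le1$}
\STATE Take the angles $\varphi_1,\dots,\varphi_K$ and $\omega$ of Lemma~\ref{lem:orbit} at $s$;
\STATE Let $\hat\omega$ be a multiple of $2\pi/M$ nearest to $\omega$;
\FOR{$r=0,\dots,M-1$}
\FOR{$t=1,\dots,K$}
\STATE Apply~\eqref{eq:step} to the member of wheel $j(t)$ whose sector contains $\varphi_t+r\hat\omega$;
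\ENDFOR
\ENDFOR
\STATE $s\leftarrow s+c\,\nu(s)$;
\ENDWHILE
\end{algorithmic}
\end{algorithm}

For large $M$, the angle $\hat\omega$ stays in a fixed compact subinterval of $(0,\pi)$. Since $M$ is prime, $\varphi_t+r\hat\omega$ then meets each sector once as $r$ varies. Consequently a revolution visits every member of wheel $j$ exactly $k_j$ times.

\subsubsection{Analysis}

The actual iterates need not start near the orbit. We show that they are attracted to it, and that the dual variables then follow the segment.

\begin{lemma}\label{lem:track}
Fix a segment, $\delta>0$ and $B'>0$. There are constants $C$ and $\zeta_0>0$ such that the following holds for all $\zeta\le\zeta_0$, all $c\le\zeta$ and all primes $M\ge1/\zeta$. Suppose that initially $\|\w\|\le B'$ and the dual variables of wheel $j$ are within $\zeta$ of $a_j$, for every $j$. Then Algorithm~\ref{alg} takes at most
\[
(1+\delta)\,\frac Mc\cdot\frac{S^2}{2\Phi'(1)}
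\]
steps. It ends with $\|\w\|\le R+1$ and with the dual variables of wheel $j$ within $C\zeta$ of $a_j+v_j$.
\end{lemma}
\begin{proof}
There are at most $1/(c\nu(1))$ revolutions of $MK$ steps each, so~\eqref{eq:KZ} gives the step count. Below, $C$ and $O(\cdot)$ denote constants that do not depend on $M$, $c$ or $\zeta$.

Number the revolutions $l=0,1,\dots$. During revolution $l$, the parameter is $s_l$, and the \emph{target} of wheel $j$ is $a_j+s_lv_j$. At step $(r,t)$ we compare $\w$ with a reference point, which is $U_{r\hat\omega}\bar\w_{t-1}$ before the step and $U_{r\hat\omega}\bar\w_t$ after it. Let $\e$ be $\w$ minus the reference point. Between consecutive words the reference point jumps by at most $R|\omega-\hat\omega|\le\pi R/M$. This remains true between revolutions, because $U_{M\hat\omega}$ is the identity and $\bar\w_0$ does not depend on $s$.

At the start of revolution $l$, let $\e_l$ be the value of $\e$, and let $\Delta_l$ be the largest distance of a dual variable from its target. Put $\chi_l=\Delta_l+1/M+c$, so that $\chi_0\le3\zeta$. Fix $\zeta_1>0$ with $a_j+v_j\pm2\zeta_1\in I$ for all $j$. We derive estimates that hold as long as
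\begin{equation}\label{eq:boot}
\|\e\|\le B'+R+1\quad\text{and every dual variable is within $\zeta_1$ of its target,}
\end{equation}
and then check that~\eqref{eq:boot} never fails.

\emph{One step.} Consider step $(r,t)$ of revolution $l$, applied to an example $(\x,y)$ with dual variable $\alpha$. Write $j=j(t)$, $\bar\x=U_{r\hat\omega}\bar\x_t$ and $\bar h=h_j(s_l)$. Then $(\x,y)=(\bar\x,y_j)+O(1/M)$. Without the constraint, the maximizer $h^0$ in~\eqref{eq:step} would solve
\[
h^0\|\x\|^2+q'(\alpha+ch^0)=y-\x^\top\w.
\]
As $q'$ is non-decreasing, $|h|\le|h^0|\le|y-q'(\alpha)-\x^\top\w|/\|\x\|^2\le C$. Each example is visited at most $K$ times in the revolution, so $\alpha$ is within $\Delta_l+O(c)$ of its target. Lemma~\ref{lem:orbit} gives $\bar\x^\top\w=b_j-\bar h\rho_j^2+\bar\x^\top\e$, and $q'$ is locally Lipschitz. Hence
\[
h^0=\bar h-\bar\x^\top\e/\rho_j^2+O(\chi_l).
\]
The actual $h$ is the point nearest to $h^0$ in the interval $\{h:\alpha+ch\in I\}$. This interval contains $0$. For small $c$ it also contains $2\bar h$, by the choice of $\zeta_1$ and because $\bar h$ has the sign of $v_j$. So either $h=h^0$, or $h$ lies between $\bar h$ and $h^0$ at distance at least $|\bar h|$ from $\bar h$. Since $|\bar h|$ is bounded below and $|h^0-\bar h|$ is bounded above, we get $h-\bar h=\vartheta(h^0-\bar h)$ with $\vartheta\in[\vartheta_0,1]$, for a constant $\vartheta_0>0$. Therefore
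\begin{equation}\label{eq:onestep}
|h-\bar h|\le C(\|\e\|+\chi_l),\qquad
\e_{\rm new}=\Big(\mathrm{Id}-\vartheta\frac{\bar\x\bar\x^\top}{\|\bar\x\|^2}\Big)\e+O(\chi_l).
\end{equation}

\emph{One revolution.} The vectors $\bar\x$ of three consecutive words span $\R^d$. Indeed, the three rotated copies of $\bar\x_1$ have distinct angles, so their differences span the plane, and the $\u_j$ span the remaining coordinates. Each matrix in~\eqref{eq:onestep} fixes the vectors orthogonal to its $\bar\x$ and strictly shortens all others. So the product over three consecutive words has norm below one. After conjugation by a rotation, this product is a continuous function of $s$, $\hat\omega$ and the $3K$ numbers $\vartheta$, all of which range over compact sets. Its norm is thus at most a constant $\kappa<1$.

It follows that after $r$ complete words, and throughout the next word,
\begin{equation}\label{eq:within}
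\|\e\|\le\kappa^{\lfloor r/3\rfloor}\|\e_l\|+C\chi_l.
\end{equation}
At the end of the revolution the first term is $O(1/M)$. Moreover, $k_j$ steps with coefficient $\bar h$ would move a dual variable by $ck_j\bar h=(s_{l+1}-s_l)v_j$, which is exactly the movement of its target. With~\eqref{eq:onestep}, this yields
\[
\|\e_{l+1}\|\le C\chi_l,\qquad \chi_{l+1}\le\chi_l+Cc\,(\|\e_l\|+\chi_l).
\]

\emph{All revolutions.} Let $\chi_l^*=\max_{l'\le l}\chi_{l'}$. Since $\|\e_0\|\le B'+R$, we have $\chi_1^*\le C\zeta$. For $l\ge1$ we have $\chi_{l+1}^*\le(1+Cc)\chi_l^*$. There are $O(1/c)$ revolutions, so $\chi_l\le C\zeta$ throughout. By~\eqref{eq:within}, $\|\e\|\le B'+R+C\zeta$ at all times, and all dual variables stay within $C\zeta$ of their targets. For small $\zeta_0$, this rules out a first violation of~\eqref{eq:boot}.

Finally, at least one revolution is performed when $c$ is small. At termination we thus have $\|\e\|\le C\zeta\le1$ and $1-s\le c\nu(0)$, which proves the remaining claims.
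\end{proof}

A single segment is inefficient when $\Phi'$ decreases along it. We keep the average slope almost constant by starting many groups of wheels at staggered times.

\begin{prop}\label{prop:block}
Let $\tau_1,\dots,\tau_J$ be types whose $\u_j$ span $\R^{d-2}$. Let $A_j\in I\setminus\{0\}$ and let $S,\Gamma$ satisfy
\[
\sum_jA_j\u_j=0,\qquad \sum_j|A_j|\rho_j\le S,\qquad \sum_jg(A_j,y_j)>\Gamma>0.
\]
There are $Q$ and $B$ such that, for every $B'$, the following holds for all large enough primes $M$ and all small enough $c$. Take $Q$ wheels of each type, each with $M$ members, whose dual variables are zero, and suppose that $\|\w\|\le B'$. Then some order on these examples, of length at most $QMS^2/(2c\Gamma)$, ends with
\[
\sum_ig(\alpha_i,y_i)\ge QM\Gamma\qquad\text{and}\qquad\|\w\|\le B,
\]
where the sum runs over these examples.
\end{prop}
\begin{proof}
The function $\Psi(s)=\sum_jg(sA_j,y_j)$ is concave and $\Psi(0)=0$. Choose $s_0\in(0,1)$ with $\Gamma<\Psi(s_0)<\Psi(1)$. Concavity gives $\Psi'(s_0)>0$. After replacing each $A_j$ by $s_0A_j$, we may therefore assume that $\Psi(1)>\Gamma$, that $\Psi'(1)>0$, and that each $A_j$ is interior to $I$. The Riemann sums $\Psi_W=\frac1W\sum_{l=1}^W\Psi'(l/W)$ tend to $\Psi(1)$. Fix $W$ and $\delta>0$ with $\Psi_W>(1+\delta)\Gamma$.

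Form $Q\ge W$ groups, each with one wheel of every type. There are $Q+W-1$ phases, and group $p$ is active in phases $p,\dots,p+W-1$. In its $l$-th active phase, its wheel $j$ is to move from $(l-1)A_j/W$ to $lA_j/W$. The active wheels of each phase form a segment, to which we apply Algorithm~\ref{alg}.

A phase with $m\le W$ active groups has length at most $mS/W$ and $\Phi'(1)\ge m\Psi'(1)/W$. All but $2(W-1)$ phases have $m=W$, and in these $\Phi'(1)=\Psi_W$. By Lemma~\ref{lem:track}, the total number of steps is at most
\[
(1+\delta)\frac{MS^2}{2c}\Big(\frac Q{\Psi_W}+\frac{2W}{\Psi'(1)}\Big).
\]
Fix $Q$ so large that this is at most $QMS^2/(2c\Gamma)$.

Let $B$ be the largest of the numbers $R+1$ over the phases, and apply Lemma~\ref{lem:track} in each phase with $\max(B,B')$ in place of $B'$. The number of phases is now fixed, and each multiplies the error bound by a constant. So the hypotheses of the lemma hold in every phase once $1/M+c$ is small. At the end, each dual variable is within $O(1/M+c)$ of its $A_j$. Since $\Psi(1)>\Gamma$, the claim follows.
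\end{proof}

It remains to cover almost all of a random sample by such collections of wheels.

\begin{thm}\label{thm:main}
Suppose that the distribution has a free plane. Let $n\to\infty$ with $\lambda n\to0$. For every $\epsilon\in(0,F_*)$, almost surely
\[
\lim_{n\to\infty}\ \lambda\,T_D(\epsilon)=\frac{G_\epsilon^2}{2(F_*-\epsilon)}.
\]
\end{thm}
\begin{proof}
By Theorem~\ref{thm:lower}, only the upper bound is needed. Fix $t>G_\epsilon$. A concave non-decreasing function increases strictly until it reaches its supremum, so $V>F_*-\epsilon$ on $(G_\epsilon,t)$. Hence there are a function $a$ and a number $\Gamma_0$ with
\[
\E[a\u]=0,\qquad\E[|a|\,\|\x\|]<t,\qquad\E\,g(a,y)>\Gamma_0>F_*-\epsilon.
\]
The angle of an example is uniform and independent of its type. Averaging $a$ over the angle preserves the three relations, by Jensen's inequality. So we may assume that $a$ depends only on the type.

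We will use only the examples with $a\ne0$. Let $p_0>0$ be their probability and $\mu$ the conditional law of their type. Restricting to a subspace if necessary, we may assume that under $\mu$ the vector $\u$ does not lie almost surely in a proper subspace of $\R^{d-2}$. Fix $\delta>0$ with $(1-\delta)\Gamma_0>F_*-\epsilon$.

\emph{Most tuples of types can be balanced.} Call $(\tau_1,\dots,\tau_J)$ \emph{good} if some $A_1,\dots,A_J$ satisfy the hypotheses of Proposition~\ref{prop:block} with $S=Jt/p_0$ and $\Gamma=J\Gamma_0/p_0$. Draw the types independently from $\mu$. Put $\m_j=a(\tau_j)\u_j$ and $\hat\m_j=\m_j/\|\m_j\|$, with $\hat\m_j=0$ if $\m_j=0$. As $J\to\infty$, the matrix $H=\frac1J\sum_j\m_j\hat\m_j^\top$ tends to a positive definite matrix. In particular, the $\u_j$ eventually span $\R^{d-2}$, and $\xi=H^{-1}\frac1J\sum_j\m_j$ tends to zero. Set
\[
A_j=\eta_j\,a(\tau_j),\qquad \eta_j=\frac{1-\hat\m_j^\top\xi}{1+\|\xi\|}.
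\]
Then $\sum_jA_j\u_j=0$. For large $J$ the $\eta_j$ lie in $(0,1]$, and they tend to one uniformly in $j$. Thus $A_j\in I\setminus\{0\}$ and $|A_j|\le|a(\tau_j)|$, and concavity gives $g(A_j,y_j)\ge\eta_j\,g(a(\tau_j),y_j)$. By the law of large numbers, we can fix $J$ so that the tuple is good with probability above $1-\delta$.

\emph{Finitely many tuples suffice.} Each good tuple has its own $Q$ and $B$. Fix $B'$ so large that the good tuples with $B\le B'$ have outer probability above $1-\delta$. For each of them, fix a prime $M$ allowed by Proposition~\ref{prop:block} for this $B'$. Consider the open set of tuples whose types are at distance less than $1/M$ from its corresponding types. The union of these open sets has probability above $1-\delta$. By the Lindel\"of property, so does the union of finitely many of them. Since $c=\lambda n\to0$, for large $n$ the value of $c$ is small enough for all of these.

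\emph{Covering the sample.} Split the examples with $a\ne0$ into consecutive $J$-tuples. There are $(1+o(1))p_0n/J$ of them. Assign each tuple to the first of the finitely many open sets that contains its types, if there is one. The assignment ignores the angles. So for each open set and each position $j$, the $j$-th members of the assigned tuples are spread evenly over the $M$ sectors, up to $o(n)$ examples. After discarding $o(n)$ examples, we can therefore arrange the assigned examples into blocks, each consisting of $Q$ wheels of every type of one good tuple.

Apply Proposition~\ref{prop:block} to the blocks one after another. The condition $\|\w\|\le B'$ holds initially and after each block. A block contains $QMJ$ examples. For every $J$ of them, it uses at most $Jt^2/(2cp_0\Gamma_0)$ steps and contributes at least $J\Gamma_0/p_0$ to $\sum_ig(\alpha_i,y_i)$. Unused examples contribute zero. The total number $T$ of steps and the final dual value therefore satisfy
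\[
T\le(1+o(1))\frac{t^2}{2\lambda\Gamma_0},\qquad D\ge(1-\delta-o(1))\Gamma_0-\frac\lambda2B'^2.
\]
Since $D^*\to F_*$, we have $D\ge D^*-\epsilon$ for large $n$. Hence $\limsup\lambda T_D(\epsilon)\le t^2/(2(F_*-\epsilon))$ almost surely. Let $t$ decrease to $G_\epsilon$ along a sequence.
\end{proof}

The rotating iterate is a poor predictor, but a short final phase repairs this.

\begin{cor}\label{cor:gap}
In Theorem~\ref{thm:main}, assume also that $\E\|\x\|^2<\infty$ and that $\ell$ is Lipschitz or has a Lipschitz derivative. Then $G<\infty$, and almost surely
\[
\frac{G_\epsilon^2}{2(F_*-\epsilon)}\le\liminf_{n\to\infty}\lambda T_{\rm gap}(\epsilon)\le\limsup_{n\to\infty}\lambda T_{\rm gap}(\epsilon)\le\frac{G^2}{2F_*}.
\]
The two outer expressions agree in the limit $\epsilon\to0$.
\end{cor}
\begin{proof}
If $\ell$ is $L$-Lipschitz, then $I\subseteq[-L,L]$ and $G\le L\,\E\|\x\|$. In the smooth case, Proposition~\ref{prop:dual}(iii) shows that $G$ is finite. The lower bound holds because $T_{\rm gap}\ge T_D$.

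Let $X=\frac1n\sum_i\|\x_i\|^2$. By Lemma~2 of~\cite{zz}, from any point with duality gap $\Delta$, some step raises $D$ by at least
\[
\max_{0\le s\le1}\Big[\frac{s\Delta}n-\frac{2s^2L^2X}{\lambda n^2}\Big]\ \text{ if $\ell$ is $L$-Lipschitz},\qquad
\frac{\Delta}{n+X/(\lambda\gamma)}\ \text{ if $\ell$ is $(1/\gamma)$-smooth}.
\]
In the first case take $s=c\epsilon/(4L^2X)$, which is at most one for large $n$. In both cases, while $\Delta>\epsilon$, some step gains at least $\lambda b$, where $b>0$ does not depend on $n$ for large $n$. So $T_{\rm gap}(\epsilon)\le T_D(\epsilon')+\epsilon'/(\lambda b)$ for every $\epsilon'>0$. Apply Theorem~\ref{thm:main} and let $\epsilon'\to0$.
\end{proof}

{\bf Remark:} With Proposition~\ref{prop:dual}(iii), this proves~\eqref{eq:headline}. The limit in $n$ is taken first, and the required size of $n$ and smallness of $\lambda n$ depend on $\epsilon$.

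\section{Applications}\label{sec:app}

We evaluate the limit for three losses, under the assumptions of Corollary~\ref{cor:gap}.

\subsection{Hinge Loss}
Suppose that $\|\x\|=1$. Then $g(a,y)=a=|a|\,\|\x\|$, so $V(t)=\min(t,F_*)$ and $G_\epsilon=F_*-\epsilon$. Theorem~\ref{thm:main} gives
\[
T_D(\epsilon)\sim\frac{F_*-\epsilon}{2\lambda}.
\]
Since $F_*\le F(0)=1$, at most $(1+o(1))/(2\lambda)$ steps reach any fixed duality gap. The leading term in Theorem~5 of~\cite{zz} is $20/(\lambda\epsilon)$.

\subsection{Squared Hinge Loss}
Let $r_+=\max(0,1-\x^\top\w^\natural)$. Then
\[
\frac{G^2}{2F_*}=\frac{2\,(\E[r_+\|\x\|])^2}{\E\,r_+^2}\le2\,\E\|\x\|^2.
\]
The right side, divided by $\lambda$, is asymptotically the factor in front of the logarithm in Theorem~4 of~\cite{zz}. So the best order removes the logarithm, and its further gain at high accuracy is exactly the slack in this Cauchy--Schwarz inequality.

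\subsection{Absolute Loss}
Let $y=\x^\top\w^\natural+\xi$, where the noise $\xi$ is independent of $\x$, has median zero and has a density. Then $G^2/(2F_*)=(\E\|\x\|)^2/(2\,\E|\xi|)$. This has the form of the Lipschitz bound of~\cite{zz}, with the noise level in place of the accuracy.

\section{A Separating Example}\label{sec:example}

Section~\ref{sec:app} compares the best order with upper bounds for importance sampling. We now show that the factor $1/\epsilon$ is an actual difference in running time, and that the free plane cannot simply be dropped from the assumptions.

Take the absolute loss, $0<\epsilon\le1/4$ and $0\le\sigma\le1$. The data set consists of $Q$ copies of each of the $4M$ examples
\[
\x=\Big(\u,\ \sigma\cos\frac{2\pi m}M,\ \sigma\sin\frac{2\pi m}M\Big),\qquad
(\u,y)\in\big\{((1,0),\pm1),\ ((0,1),\pm4\epsilon)\big\},\qquad 0\le m<M.
\]
Pair each example with a \emph{twin} that has the same features and the opposite label. Call a sampling rule \emph{even} if, at each step and given the past, it selects twins with equal probability. Every distribution computed from the features is even, including that of~\cite{zz}. So is sampling in proportion to the gradient norms at the optimum.

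\begin{thm}\label{thm:sep}
(a) If $\sigma=0$, then $T_D(\epsilon)\ge1/(32\lambda\epsilon)$.

(b) If $\lambda n\le1/16$, then every even rule needs at least $1/(128\lambda\epsilon)$ steps to reach $\E[D^*-D]\le\epsilon$.

(c) If $\sigma>0$, then there are $Q$ and $M$ such that $T_D(\epsilon)\le(1+\sigma^2)/\lambda$ for all small enough $\lambda$.
\end{thm}
\begin{proof}
The dual optimum is $\alpha_i=\mathrm{sign}(y_i)$, with $\w=0$ and $D^*=\frac12+2\epsilon\le1$. For each of the $n/4$ pairs with labels $\pm4\epsilon$, let $\delta=\alpha_+-\alpha_-\in[-2,2]$ be the difference of its dual variables. Let $\bar\delta$ be the average of these differences. Then
\begin{equation}\label{eq:twins}
D^*-D\ge\frac1n\sum_i(|y_i|-y_i\alpha_i)\ge\epsilon(2-\bar\delta).
\end{equation}

(a) The examples with labels $\pm4\epsilon$ are orthogonal to the others. They contribute a separate term $D_2$ to the dual objective, and the proof of Lemma~\ref{lem:speed} applies to this term alone. Let $S_2=\frac1n\sum|\alpha_i|$, summed over these examples. Then $S_2^2\le2\lambda TD_2\le8\lambda\epsilon TS_2$. By~\eqref{eq:twins}, accuracy $\epsilon$ requires $S_2\ge\bar\delta/4\ge1/4$.

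(b) A step replaces $\alpha_i$ by $\Pi(\alpha_i+c(y_i-\x_i^\top\w)/\|\x_i\|^2)$, where $\Pi$ is the projection onto $[-1,1]$. Condition on the past and on the selection of a given pair with $\delta\ge0$. The arguments of $\Pi$ for its two members differ by $\delta+8c\epsilon/\|\x_i\|^2$. The map $\Pi$ is $1$-Lipschitz and the members are equally likely, so the expected change of $\delta$ is at most $4c\epsilon$. For any change $\eta$,
\[
[\delta+\eta]_+^2\le[\delta]_+^2+2[\delta]_+\eta+\eta^2.
\]
The middle term has expectation at most $16c\epsilon$ per step. By Lemma~\ref{lem:speed} and $\|\x_i\|\ge1$, the last terms sum over all steps to at most $2c^2D^*/\lambda\le2cn$. Averaging over the $n/4$ pairs and using Jensen's inequality, we obtain after $T$ steps
\[
[\E\bar\delta]_+^2\le\frac4n(16c\epsilon T+2cn)\le64\lambda\epsilon T+\frac12.
\]
By~\eqref{eq:twins}, expected accuracy $\epsilon$ requires $\E\bar\delta\ge1$.

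(c) The data set consists of $Q$ wheels of each of four types. Apply Proposition~\ref{prop:block} with $A_j=\mathrm{sign}(y_j)$, $S=4\sqrt{1+\sigma^2}$ and $\Gamma=2+6\epsilon$. The resulting order has length at most $4QM(1+\sigma^2)/c=(1+\sigma^2)/\lambda$. It reaches $D\ge\Gamma/4-\lambda B^2/2=D^*-\epsilon/2-\lambda B^2/2$, which suffices for small $\lambda$.
\end{proof}

{\bf Remark:} By (a), the Lipschitz bound of~\cite{zz} is optimal up to a constant in the worst case, even among orders that know the solution. By (b) and (c), an arbitrarily small perturbation of the same instance leaves importance sampling equally slow, while the best order becomes faster by a factor of order $1/\epsilon$.

\section{Conclusion}\label{sec:conclusion}

We determined how much the choice of indices can speed up SDCA on ill-conditioned problems with a free plane. The factors $1/\epsilon$ and $\log(1/\epsilon)$ in the bounds for importance sampling can be removed, and at high accuracy the cost that remains is asymptotically $G^2/(2\lambda F_*)$. Our proof gives no explicit sample size, and it covers neither the logistic loss nor non-Euclidean regularizers. Whether an inexpensive online rule can approach the limit is open.

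\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Define $\mathcal V(t,\m)$ like $V(t)$, but with the constraint $\E[a\x]=\m$. This function is concave, non-decreasing in $t$, and at most $F(0)$. By the definition of $\ell_\beta$,
\begin{equation}\label{eq:weak}
V(t)\le\beta t+\E\,\ell_\beta(\w;\x,y)\qquad\text{for all $\w$ and all $\beta\ge0$}.
\end{equation}

Call $a$ \emph{simple} if it is bounded and vanishes outside a bounded set. The vectors $\E[a\x]$ with $a$ simple form a convex set, and $0$ is an interior point of it. Otherwise some $\w\ne0$ would satisfy $\E[a\x^\top\w]\ge0$ for all simple $a$. Then almost surely $\alpha\x^\top\w\ge0$ for all $\alpha\in I$. This gives $F(s\w)\le F(0)$ for all $s\ge0$, contrary to our assumption. Scaling down finitely many simple functions now shows that $\mathcal V$ is finite near $(t,0)$ for every $t>0$.

So $\mathcal V$ has a supergradient $(\beta,\w)$ at $(t,0)$, with $\beta\ge0$. For every simple $a$, it gives
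\[
\E\big[g(a,y)-a\x^\top\w-\beta|a|\,\|\x\|\big]\le V(t)-\beta t.
\]
Fix a dense sequence in $I$ that starts with $0$. On $\|(\x,y)\|\le N$, let $a$ maximize the integrand over the first $N$ terms of the sequence, and let $a=0$ elsewhere. Monotone convergence as $N\to\infty$ yields
\begin{equation}\label{eq:strong}
\E\,\ell_\beta(\w;\x,y)\le V(t)-\beta t.
\end{equation}

(i) The same argument for the concave function $\m\mapsto\sup_t\mathcal V(t,\m)$ gives a $\w$ with $F(\w)\le\sup_tV(t)$. Conversely, $V\le F_*$ by~\eqref{eq:weak} with $\beta=0$.

(ii) Take $t=G_\epsilon$ in~\eqref{eq:strong}. By continuity, $V(t)=F_*-\epsilon$. This is below the supremum of $V$, so $\beta>0$.

(iii) Let $a=\ell'(r)$ and $G'=\E[|a|\,\|\x\|]$. For each coordinate $x_k$, convexity and $\ell\ge0$ give $|ax_k|\le\ell(r+x_k)+\ell(r-x_k)$, so $G'<\infty$. Differentiating $F$ at its minimizer gives $\E[a\x]=0$. Also $g(a,y)=\ell(r)+a\x^\top\w^\natural$. Hence $V(G')=F_*$ and $G\le G'$.

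On the other hand, $\ell_\beta(\w^\natural;\x,y)\le\ell(r+s)$ whenever $|s|\le\beta\|\x\|$. Fatou's lemma, applied to $(\ell(r)-\ell_\beta)/\beta\ge0$, gives $\E\,\ell_\beta(\w^\natural;\x,y)\le F_*-\beta G'+o(\beta)$ as $\beta\downarrow0$. By~\eqref{eq:weak}, $V(t)<F_*$ for every $t<G'$. Thus $G\ge G'$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{sdca} S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{JMLR}, 14, 2013.
\bibitem{zz} P. Zhao and T. Zhang. Stochastic optimization with importance sampling. arXiv:1401.2753, 2014.
\bibitem{adasdca} D. Csiba, Z. Qu and P. Richt\'arik. Stochastic dual coordinate ascent with adaptive probabilities. arXiv:1502.08053, 2015.
\bibitem{pcj} D. Perekrestenko, V. Cevher and M. Jaggi. Faster coordinate descent via adaptive importance sampling. arXiv:1703.02518, 2017.
\bibitem{nutini} J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In \emph{ICML}, 2015.
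\bibitem{faceoff} D. Csiba and P. Richt\'arik. Coordinate descent face-off: primal or dual? arXiv:1605.08982, 2016.
\bibitem{ass} Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. \emph{JMLR}, 17, 2016.
\bibitem{hannah} R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.
\bibitem{srj} S. U. Stich, A. Raj and M. Jaggi. Approximate steepest coordinate descent. arXiv:1706.08427, 2017.
\bibitem{gi} E. Gladin and E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.
\bibitem{rr} B. Recht and C. R\'e. Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. arXiv:1202.4184, 2012.
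\bibitem{oz} P. Oswald and W. Zhou. Random reordering in SOR-type methods. \emph{Numerische Mathematik}, 135:1207--1220, 2017.
\bibitem{km} E. Kopeck\'a and V. M\"uller. A product of three projections. \emph{Studia Mathematica}, 223, 2014.
\bibitem{ags} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{acc} S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. arXiv:1309.2375, 2013.
\end{thebibliography}

\end{document}
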